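\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cN}{{\cal N}}
\newcommand{\Sym}{{\mathfrak S}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{Galois groups of hierarchical models\\ for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood estimation in a hierarchical model can be localized by cutting the model at saturated separators and by stratifying on variables common to all maximal interaction terms. We show that no further algebraic reduction exists. For every hierarchical model, with arbitrary numbers of levels, the Galois group of the likelihood equations is a direct product of full symmetric groups, one for each unsaturated piece left by these two operations. For such a piece the group does not decrease even if all algebraic functions of all proper marginal tables are given. On the way we prove that the determinant of its Fisher information is an irreducible polynomial, up to a monomial factor.
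\end{abstract}

\section{Introduction}

The maximum likelihood estimator (MLE) of a decomposable model is a rational function of the marginal frequencies (\citet{haberman}). For a general hierarchical model it is assembled rationally from the MLEs of the maximal compact components (\citet{ae}, \citet{mm}). \citet{hst} extended this localization to log-affine models whose dividers are saturated. They concluded by asking whether inference can be localized to units smaller than the components, and whether saturation is really needed.

In this paper we answer both questions for exact estimation in hierarchical models. The natural tool is the Galois group of the likelihood equations, because it records every way of breaking the equations into smaller algebraic problems. We cut a model at its saturated separators, and we stratify each unsaturated component on the variables that occur in all its maximal interaction terms. We call the resulting pieces cores. Our main theorem states that the Galois group is the product of the full symmetric groups on the solutions for the cores.

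The closest earlier result is due to \citet{gms}. They proved that a graphical model has a rational MLE if and only if it is decomposable, and by computer algebra they found a table for the binary four-cycle whose MLE has Galois group $\Sym_5$. The number of complex solutions, called the ML degree, was studied by \citet{hs}, \citet{amendola} and \citet{akk}. The group of an individual model can be computed numerically (\citet{hrso}), and \citet{duff} proposed a complexity measure based on it. Likelihood equations do not always have symmetric groups: \citet{hrst} found a model with six solutions and group $\Sym_4$. There are general results on Galois groups (\citet{esterov}) and on discriminants (\citet{gst}) for equations with generic coefficients. They do not apply here, because all cell weights of a hierarchical model equal one.

As in \citet{harris}, we obtain the symmetric group from a transposition. To find one we let the frequencies in a slice of the table tend to zero. The difficulty is that many complex solutions do not then tend to solutions for the smaller table, and we have no description of them. We show that none of them can branch together with the solutions that do converge in this way.

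Section \ref{sec:def} fixes the notation and Section \ref{sec:main} states the main theorem. In Section \ref{sec:fisher} we prove that the determinant of the Fisher information is irreducible. In Section \ref{sec:branch} we prove that the branching is simple and complete the proof. Section \ref{sec:ex} contains examples and Section \ref{sec:rem} some remarks.

\section{Definitions and notations}
\label{sec:def}

\subsection{Hierarchical model and likelihood equations}

Let $V$ be a finite set of variables, where $v\in V$ has $I_v\ge2$ levels. A table is a complex function on the set of cells $\cI=\prod_{v}[I_v]$. Tables are multiplied cellwise, and we write $\tot g=\sum_i g(i)$. The $D$-marginal of $p$ is $p_D$, with entries $p(i_D)$, $i_D\in\cI_D$. Let $F_D$ be the space of tables depending only on $i_D$. For a simplicial complex $\Delta$ with vertex set $V$ put
\[
H_\Delta=\sum_{D\in\Delta}F_D,\qquad T_\Delta=\exp H_\Delta .
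\]
Then $T_\Delta$ is an algebraic torus, and the coordinates $p(i)$ are distinct characters of it. Define $\mu_\Delta(p)\in H_\Delta^*$ by $\mu_\Delta(p)(\phi)=\tot{\phi p}$. For an observed table $x$ the likelihood equations for the expected frequencies are
\begin{equation}\label{eq:lik}
\mu_\Delta(p)=\mu_\Delta(x),\qquad p\in T_\Delta .
\end{equation}
The number $d(\Delta)$ of solutions for general $x$ is the ML degree. We denote by $\Gal(\Delta)$ the Galois group of (\ref{eq:lik}) over $\C(x)$. It equals the monodromy group of $\mu_\Delta:T_\Delta\to H_\Delta^*$.

``General'' means outside a proper subvariety. A point of an irreducible variety is \emph{generic} over a countable algebraically closed field, by default $\bar\Q$, if it lies on no proper subvariety defined over that field. Generic points are dense in the Euclidean topology. An algebraic relation over the field that holds at a generic point holds identically.

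A \emph{fold} is a map germ of the form $(t,z)\mapsto(t^2,z)$ in suitable coordinates. Equivalently, the Jacobian determinant vanishes and has nonzero derivative along the kernel of the differential. A \emph{meridian} of a hypersurface is a loop that goes to a general point of it, circles it once and returns.

\subsection{Prime components and cores}

We write $\Delta(C)$ for the subcomplex induced on $C$, and $\Delta\setminus S=\Delta(V\setminus S)$. The link of a face $S$ is $\lk_\Delta S=\{E: E\cap S=\emptyset,\ E\cup S\in\Delta\}$. An \emph{apex} is a vertex contained in every facet. For the induction we also need subcomplexes.

\begin{definition}
A pair $(\Gamma,\Delta)$ consists of $\Delta$ and a subcomplex $\Gamma\supset\{\emptyset\}$, whose vertex set $N(\Gamma)$ may be smaller than $V$. The pair is \emph{prime} if $\Delta\setminus S$ is nonempty and connected for every $S\in\Gamma$. It is a \emph{core pair} if in addition $\Gamma$ has no apex. It is \emph{trivial} if $\Gamma=\{\emptyset\}$. We call $\Delta$ prime, or a core, if $(\Delta,\Delta)$ is prime, or a core pair.
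\end{definition}

Let ${\cal C}$ be the family of maximal sets $C$ such that $\Delta(C)$ is prime. These are the maximal compact components that are not faces, and ${\cal C}$ is empty exactly when $\Delta$ is decomposable. Let $Z(C)$ be the set of apexes of $\Delta(C)$. For $Z=Z(C)$, the model on $C$ consists of a separate copy of the core $\Delta(C\setminus Z)$ for each stratum $i_Z\in\cI_Z$. We call these copies the \emph{cores of $\Delta$}.

We use the following standard facts (\citet{ae}, \citet{lauritzen}, \citet{mm}). Let $C\in{\cal C}$ and let $K_1,\dots,K_r$ be the connected components of $\Delta\setminus C$. The set $S_k\subset C$ of neighbors of $K_k$ is a face. A table $p\in T_\Delta$ with nonzero marginals is written as
\begin{equation}\label{eq:split}
p=p_C\,\kappa_1\cdots\kappa_r,\qquad \kappa_k=p_{K_k\cup S_k}/p_{S_k},
\end{equation}
where $p_C\in T_{\Delta(C)}$ and the conditional laws $\kappa_k$ vary independently. The equations (\ref{eq:lik}) split into the equations of the marginal models on $C$ and on the sets $K_k\cup S_k$. Hence, for general $x$, a solution for $\Delta$ is the same thing as a choice of one solution for each core.

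\subsection{Fisher information and slices}

Let $(\Gamma,\Delta)$ be a pair. We regard $H_\Gamma$ as a subspace of $H_\Delta$. The orbits $O=T_\Gamma p$ in $T_\Delta$ are log-affine models with offsets, and they are parametrized by $Q=T_\Delta/T_\Gamma$. On an orbit, the derivative of $\mu_\Gamma$ in the direction $\delta p=\phi p$ is $M_p\phi$, where
\[
M_p(\phi,\psi)=\tot{\phi\psi p},\qquad \phi,\psi\in H_\Gamma ,
\]
is the Fisher information. Put $G(p)=G_{\Gamma,\Delta}(p)=\det M_p$. For a table $g$, let $\Pi_pg=M_p^{-1}\mu_\Gamma(gp)$ be its weighted least squares projection to $H_\Gamma$. The Cauchy--Binet formula gives (see \citet{bt})
\begin{equation}\label{eq:cb}
G(p)=\sum_B c_B\prod_{i\in B}p(i),\qquad
\Pi_pg=\frac1{G(p)}\sum_B c_B\,g_B\prod_{i\in B}p(i).
\end{equation}
Here $B$ runs over the \emph{bases}, that is, the sets of cells for which restriction $H_\Gamma\to\C^B$ is bijective. The constants $c_B$ are positive, and $g_B\in H_\Gamma$ agrees with $g$ on $B$.

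A \emph{slice} $\sigma=(v,a)$ is the set of cells with $i_v=a$, and $e_\sigma$ is its indicator. Number the levels so that $a\ne1$. We write $p=(y,u)$, where $y$ is the part of $p$ outside $\sigma$ and $u=p(a,\cdot)$. A subscript $1$ denotes restriction to the slice $(v,1)$.

Deleting $\sigma$ gives the \emph{reduced} pair. It has one level of $v$ less, and it is $(\Gamma\setminus v,\Delta\setminus v)$ if $I_v=2$. We denote its objects by $H^-$, $T^-$, $\mu^-$, $M^-$, $G^-$, where $H^-$ comes from $H_\Gamma$ and $T^-$ from $T_\Delta$. The \emph{link pair} is $(\lk_\Gamma v,\Delta\setminus v)$, with objects $H^+$, $\nu$, $M^+$, $G^+$. If $v\notin N(\Gamma)$ we put $H^+=0$ and $G^+=1$.

We extend $\phi\in H^-$ by copying $\phi_1$ to $\sigma$. Then $H_\Gamma=H^-\oplus e_\sigma H^+$ and
\begin{equation}\label{eq:slice}
\mu_\Gamma(y,\epsilon u)=\big(\mu^-(y)+\epsilon A(u),\ \epsilon\,\nu(u)\big),
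\qquad A(u)(\phi)=\tot{\phi_1u}.
\end{equation}
The rescaled map $\Phi_\epsilon(y,u)=(\mu^-(y)+\epsilon A(u),\nu(u))$ is also defined at $\epsilon=0$. Its Jacobian is
\begin{equation}\label{eq:jac}
\tilde G(y,u,\epsilon)=\epsilon^{-\dim H^+}G(y,\epsilon u)
=\det\begin{pmatrix}M^-_y+\epsilon P_u&\epsilon L_u\\ L_u^\top&M_u^+\end{pmatrix},
\end{equation}
where $P_u\phi=A(\phi_1u)$ and $L_u\lambda=A(\lambda u)$. In particular $\tilde G(y,u,0)=G^-(y)G^+(u)$.

The next lemma is a form of a known residue argument (compare \citet{sv}).

\begin{lemma}\label{lem:finite}
Let $\pi:Y\to Q\times H_\Gamma^*$ be the normalization of $Q\times H_\Gamma^*$ in the function field of $T_\Delta$.
\begin{enumerate}
\item[(a)] Let $E$ be a prime divisor of $Y$ dominating $Q$, and let $\psi(i)$ be the order of $p(i)$ along $E$. Then $\psi\in H_\Gamma$ and $\pi(E)\subset Q\times\psi^\perp$.
\item[(b)] There are a dense open set $Q^0\subset Q$ and a finite union $\cA$ of rational hyperplanes such that $T_\Delta\to Q\times H_\Gamma^*$ is finite over $Q^0\times(H_\Gamma^*\setminus\cA)$.
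\end{enumerate}
\end{lemma}

\begin{proof}
The characters of $Q$ have order zero along $E$, so $\psi\in H_\Gamma$. On each orbit we have $\mu_\Gamma(p)(d\log p)=d\,\mu_\Gamma(p)(1)$. Since $\mu_\Gamma$ is regular on $Y$, taking residues along $E$ gives $\mu_\Gamma(\psi)=0$ on $E$. This proves (a).

Only finitely many divisors are zeros or poles of the $p(i)$. Choose $Q^0$ and $\cA$ so as to remove their images. Over the remaining set, $p$ is a morphism from $Y$ to $T_\Delta$ inverse to the natural map $T_\Delta\to Y$. Since $\pi$ is finite, (b) follows.
\end{proof}

\begin{lemma}\label{lem:three}
If $\Delta$ is a core, then $d(\Delta)\ge3$.
\end{lemma}

\begin{proof}
Nondegenerate solutions for $\Phi_0$ persist for small $\epsilon$. Hence deleting a slice does not increase the ML degree. The same argument applies to the set of cells on which two adjacent variables of a binary cycle of length at least four differ, since its indicator also belongs to $H_\Delta$. Deleting this set shortens the cycle by one.

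A complex that is not decomposable has a chordless cycle of length at least four or a minimal nonface of size at least three. So we reduce to the boundary of a simplex with $k\ge3$ binary variables. There (\ref{eq:lik}) becomes
\[
\prod_{i\ \rm even}(x(i)+t)=\prod_{i\ \rm odd}(x(i)-t),
\]
which has $2^{k-1}-1\ge3$ solutions.
\end{proof}

\section{Galois group of a hierarchical model}
\label{sec:main}

For $C\in{\cal C}$ let $d_C$ be the ML degree of the core $\Delta(C\setminus Z(C))$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every hierarchical model,
\[
\Gal(\Delta)=\prod_{C\in{\cal C}}\big(\Sym_{d_C}\big)^{|\cI_{Z(C)}|},
\]
where each factor permutes the solutions for one core. In particular, if $\Delta$ is a core then $\Gal(\Delta)=\Sym_{d(\Delta)}$.
\end{theorem}

The corollary below is a converse to the localization theorem. Let $K_{\rm loc}$ be the field generated over $\C(x)$ by all algebraic functions of the marginal tables $x_E$, $E\subsetneq V$. It contains, for example, the MLE of every hierarchical model on every proper marginal table.

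\begin{corollary}\label{cor}
Let $\Delta$ be a core, let $d=d(\Delta)$, and let $\hat p$ be the MLE.
\begin{enumerate}
\item[(a)] For any table $g\notin H_\Delta$, the fitted value $\tot{g\hat p}$ has degree $d$ over $\C(x)$. The whole table $\hat p$ is a rational function of $x$ and this one value.
\item[(b)] The Galois group of (\ref{eq:lik}) over $K_{\rm loc}$ is still $\Sym_d$. If $d\ge5$, then $\hat p$ cannot be obtained from $K_{\rm loc}$ by extracting radicals and solving polynomial equations of degree less than $d$.
\end{enumerate}
\end{corollary}

The proofs occupy the next two sections.

\section{Determinant of the Fisher information}
\label{sec:fisher}

\subsection{Irreducibility}

We factor $G$ in the ring of Laurent polynomials on $T_\Delta$, whose units are the monomials. Restriction of tables to a subtable is a surjection of tori, and copying slices gives a section. So an irreducible polynomial of a subtable remains irreducible on $T_\Delta$.

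For a slice $\sigma=(v,a)$ put $T_\sigma=\exp(e_\sigma H_{\lk_\Delta v})$. This torus changes a table only on $\sigma$. A polynomial is \emph{semi-invariant} under a torus if the torus multiplies it by a character. Factors of a semi-invariant polynomial are semi-invariant. We say that $J$ \emph{depends on} $\sigma$ if it is not semi-invariant under $T_\sigma$.

The \emph{initial form} $\ini_\sigma J$ is the coefficient of the lowest power of $\epsilon$ in $J(y,\epsilon u)$. It is multiplicative, and $\ini_\sigma G=G^-G^+$ by (\ref{eq:jac}). We say that $J$ is \emph{visible} at $\sigma$ if $\ini_\sigma J$ depends on $\sigma$. It is visible at $v$ if it is visible at some slice of $v$. Note that $G^-$ does not depend on $\sigma$, so no factor of $G$ is visible outside $N(\Gamma)$.

\begin{theorem}\label{thm:irr}
For a core pair, $G_{\Gamma,\Delta}$ is irreducible. It is visible at every slice of every vertex of $\Gamma$.
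\end{theorem}

We prepare two lemmas. A set of slices is \emph{compatible} if some cell lies in none of them.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\Delta$ is connected, then $\tot p$ is irreducible.
\item[(b)] On a factor $J$ of $G$, initial forms at compatible slices commute. Hence, if an iterated initial form of $J$ at compatible slices including $\tau$ depends on $\tau$, then $J$ is visible at $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $p(i)=\prod_D\theta_D(i_D)$, where $D$ runs over the facets. Then $\tot p$ is linear in each block $\theta_D$, so a factorization divides the facets into two classes. The set of terms is then a direct product. Therefore no vertex belongs to facets of both classes, which contradicts connectedness.

(b) Let the cell $o$ avoid the slices. The cells that differ from $o$ exactly on a face of $\Gamma$ form a basis. This basis has $\dim H^+$ cells in each of the slices, which is the lowest order possible by (\ref{eq:jac}). There is no cancellation in (\ref{eq:cb}), so one monomial of $G$ attains all the lowest orders at once. Orders are additive, also when all the slices are scaled together, so the same holds for each factor $J$. The iterated initial form of $J$, taken in any order, is the sum of such terms. The last assertion holds because an initial form of a semi-invariant polynomial is semi-invariant.
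\end{proof}

\begin{lemma}\label{lem:visible}
If $\Delta$ is connected and $\Gamma\ne\{\emptyset\}$, then every irreducible factor of $G$ is visible at some slice.
\end{lemma}

\begin{proof}
We use induction on $|\cI|$. If $|V|=1$, then $G$ is a monomial. Otherwise $\Delta$ has two vertices whose removal leaves it connected. One of them, say $v$, satisfies $\Gamma\setminus v\ne\{\emptyset\}$. Let $\sigma$ be a slice of $v$, and suppose that a factor $J$ is nowhere visible.

By induction every irreducible factor of $G^-$ is visible at some slice. The same holds for $G^+$ unless $\lk_\Gamma v=\{\emptyset\}$. In that case $G^+=\tot u$ is irreducible, and it depends on $\sigma$ because $v$ has a neighbor. By Lemma \ref{lem:basic}(b), none of these factors divides $\ini_\sigma J$. So $\ini_\sigma J$ is a monomial.

Let $v'\ne v$. By the proof of Lemma \ref{lem:basic}(b), this monomial has the lowest order in $J$ at every slice of $v'$. The sum of the orders at the slices of $v'$ is the same for all terms, because $J$ is homogeneous. Hence $J=\ini_\tau J$ for every slice $\tau$ of $v'$, and so $J$ is semi-invariant under $T_\tau$. Every facet of $\Delta$ has a vertex other than $v$, so these tori generate $T_\Delta$. Thus $J$ is a unit.
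\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irr}]
We use induction on $|V|$. The trivial pair is covered by Lemma \ref{lem:basic}(a).

Let $D$ be a facet of $\Gamma$. Taking $G^+$ repeatedly, we see that $p(i_D)$ divides the initial form of $G$ at the slices $(j,i_j)$, $j\in D$. It is irreducible because $\Delta\setminus D$ is connected. It depends on each of these slices, because $\Delta\setminus(D\setminus j)$ is connected and so $j$ has a neighbor outside $D$.

Let $v\in N(\Gamma)$ and $\sigma=(v,a)$. Let $Z=Z_v$ be the intersection of the facets of $\Gamma$ containing $v$. Then
\begin{equation}\label{eq:link}
G^+=\prod_{i_Z:\ i_v=a}g_{i_Z},\qquad
g_{i_Z}=G_{\lk_\Gamma Z,\,\Delta\setminus Z}\big(p(i_Z,\cdot)\big).
\end{equation}
The pair on the right is a core pair, so $g_{i_Z}$ is irreducible. An initial form of $g_{i_Z}$ is divisible by $p(i_D)$ for a facet $D\supset Z$. Hence, for $j\in Z$, the polynomial $g_{i_Z}$ depends on $(j,i_j)$ and on no other slice of $j$. It follows that each $g_{i_Z}$ occurs exactly once in $\ini_\sigma G$, and so it comes from a unique irreducible factor of $G$, which has multiplicity one.

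These factors, for all $a$, form the set $\cJ_v$ of irreducible factors visible at $v$. Permutations of levels preserve $G$. They act transitively on $\cJ_v$, and those of a variable outside $Z_v$ fix every member of $\cJ_v$. In particular two sets $\cJ_v$ and $\cJ_{v'}$ are equal or disjoint.

We claim that they are all equal. Since $\Delta$ is connected, we may assume that $v$ and $v'$ are joined in $\Delta$ by a path with no interior vertex in $N(\Gamma)$. If $\{v,v'\}\in\Gamma$, take a facet $D$ containing both. A factor of $G$ whose initial form contains $p(i_D)$ is visible at both $v$ and $v'$.

If $\{v,v'\}\notin\Gamma$, take a shortest such path. Delete slices until two levels remain for each vertex on the path and one level for each other vertex. The resulting initial form of $G$ is divisible by the determinant for the pair consisting of the two end points and the binary path. In terms of the $\{v,v'\}$-marginal $w$ this determinant is
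\[
G_0=w_{11}w_{12}w_{21}w_{22}\sum_{a,b}1/w_{ab}.
\]
As a function of the main effects of $v$ and $v'$, it is a monomial times a bilinear form. The form is nondegenerate, since $w_{11}w_{22}\ne w_{12}w_{21}$ for a general table on the path. So exactly one irreducible factor of $G_0$ fails to be semi-invariant under these main effects. Now $\ini_{(v,2)}G_0=w_{11}w_{12}(w_{21}+w_{22})$. The last factor is irreducible, is not semi-invariant under the main effects, and depends on $(v,2)$. Hence that one factor of $G_0$ is visible at $v$, and by symmetry at $v'$. Lemma \ref{lem:basic}(b) now proves the claim.

By Lemma \ref{lem:visible}, the common set $\cJ_v$ contains all irreducible factors of $G$. Since $\Gamma$ has no apex, $\bigcap_vZ_v=\emptyset$. So each factor is fixed by all permutations of levels. As the action is transitive, there is only one factor.
\end{proof}

\subsection{The branch hypersurface}

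In this subsection $(\Gamma,\Delta)$ is a nontrivial core pair and $N=N(\Gamma)$. Put $R=\{G=0\}\subset T_\Delta$, and $R_O=R\cap O$ for an orbit $O$.

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[(a)] $G$ does not divide $\tot{\psi p}$ for any nonzero table $\psi$.
\item[(b)] $R$ is not invariant under scaling of any slice of a vertex of $\Gamma$.
\item[(c)] The restriction of $G$ to a generic orbit is irreducible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A factor of $\tot{\psi p}$ can be visible at $\sigma$ only if $\psi$ is supported in $\sigma$. But $G$ is visible at two disjoint slices.

(b) Otherwise $G=\ini_\sigma G=G^-G^+$, so $G$ equals $G^+$ up to a unit. Then $G$ is not visible at the other slices of the same vertex.

(c) Split $T_\Delta$ as $T_\Gamma\times Q$. The irreducible factors of $G$ over $\overline{\C(Q)}$ are conjugate. Let $D$ be a facet of $\Gamma$. The initial form of $G$ at the slices $(j,i_j)$, $j\in D$, is $p(i_D)$ times polynomials each of which does not depend on one of these slices. So $p(i_D)$ occurs in it exactly once. It stays irreducible over $\overline{\C(Q)}$, because it has degree one in the scale of a slice of a vertex in $N\setminus D$. The one factor whose initial form contains $p(i_D)$ is therefore fixed by conjugation.
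\end{proof}

Let $O$ be generic. By Lemma \ref{lem:R}(a), $\mu_\Gamma(R_O)$ lies in no rational hyperplane. By Lemmas \ref{lem:finite}(b) and \ref{lem:R}(c), its closure $\cB_O$ is an irreducible hypersurface, and $\mu_\Gamma$ has a fold at a general point $p$ of $R_O$. The kernel of $M_p$ is spanned by one \emph{null vector} $\lambda$. Since $M_p$ is symmetric, $\lambda$ is the conormal of $\cB_O$ at $\mu_\Gamma(p)$.

If $p$ moves in $R$ with velocity $gp$, where $g\in H_\Delta$, then the conormal component of the velocity of $\mu_\Gamma(p)$ is
\begin{equation}\label{eq:speed}
\tot{g\lambda p}.
\end{equation}
This depends only on $g$ modulo $H_\Gamma$. It is the speed with which $\cB_O$ moves when $O$ moves in the direction $g$.

\begin{lemma}\label{lem:span}
Let $g$ be a table, and let $\lambda$ denote the null vector at $p$.
\begin{enumerate}
\item[(a)] Let $O$ be generic. If $\tot{g\lambda p}=0$ for general $p\in R_O$, then there is $\lambda'\in H_\Gamma$ such that the $N$-marginal of $(g-\lambda')p$ vanishes for all $p\in O$.
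\item[(b)] If $\tot{g\lambda p}=0$ for general $p\in R$, then $g\in H_\Gamma$.
\item[(c)] If $\Gamma=\Delta$, then the null vectors span $H_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a general point of $R$ the adjugate of $M_p$ is a multiple of $\lambda\lambda^\top$. So in (a) the numerator of $\Pi_pg$ in (\ref{eq:cb}) is divisible by $G$ on $O$. The Newton polytope of each coordinate of the numerator is contained in that of $G$. Hence the quotient is a constant $\lambda'$. Thus $\tot{(g-\lambda')sp}=0$ for all $s\in T_\Gamma$, and (a) follows because the $s(i_N)$ are distinct characters. The same argument on $T_\Delta$ gives (b).

For (c), let $\eta\in H_\Delta^*$ annihilate the null vectors. By the same argument, $\eta(\Pi_pg)=\tot{g\,p\,M_p^{-1}\eta}$ is constant for every $g$. So $c=p\,M_p^{-1}\eta$ is a constant table with $c/p\in H_\Delta$ for all $p\in T_\Delta$. Since $T_\Delta$ spans all tables, $\eta\ne0$ would put the indicator of a single cell in $H_\Delta$. Then $V\in\Delta$, which is impossible for a core.
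\end{proof}

\begin{lemma}\label{lem:trans}
For a generic orbit $O$, the meridians of $\cB_O$ generate a transitive group of permutations of a general fiber of $\mu_\Gamma:O\to H_\Gamma^*$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, noting that the fiber is a single point for a trivial pair. Call the orbits of the group generated by the meridians \emph{classes}. They form a connected covering of the complement of $\cA$ in the projective space ${\mathbb P}(H_\Gamma^*)$. It is enough to find a class fixed by all loops.

Fix $v\in N$ and a generic $p\in O$. Consider the tables $t(i_v)p(i)$, where $t$ runs over a general two-dimensional subspace of $\C^{I_v}$. Since $\mu_\Gamma$ is linear and injective in $t$, they give a single-valued solution over a projective line $\ell$. By Zariski's theorem, the loops in a general line near $\ell$ generate the fundamental group of the complement of $\cA$. So it suffices to show that the class of this solution is fixed by the loops in a small neighborhood of each point of $\ell\cap\cA$.

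Suppose that all $t(a)$ are nonzero at the point. Our curve is a general translate in $O$, so it avoids $R_O\cap\mu_\Gamma^{-1}(\cA)$, which has codimension two. Hence $\mu_\Gamma$ is a local isomorphism there, and the solution itself is fixed.

Otherwise exactly one $t(a)$ vanishes. In the coordinates (\ref{eq:slice}) the point is $(\mu^-(y),0)$ with $y$ general, and every hyperplane of $\cA$ through it contains $(H^-)^*\times0$. So the local loops can be taken of the form $(\mu^-(y),\epsilon\nu)$, with $\nu$ moving and $\epsilon$ small. They permute the solutions that arise from the solutions $(y,u)$ for $\Phi_0$ with this $y$, and our solution is one of these. By (\ref{eq:link}) and induction, these solutions are permuted transitively by meridians of the branch hypersurfaces of the link. Those hypersurfaces are not rational hyperplanes, so these loops are contractible in the complement of $\cA$. Hence all these solutions lie in one class, and this class is fixed.
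\end{proof}

\section{Simple branching of the likelihood equations}
\label{sec:branch}

When $\Gamma=\Delta$ there is only one orbit, and we write $\cB$ for its branch hypersurface.

\begin{theorem}\label{thm:simple}
If $\Delta$ is a core, then $\mu_\Delta:R\to\cB$ is birational.
\end{theorem}

We first deduce the results of Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
Let $\Delta$ be a core. By Lemma \ref{lem:finite}(b) and Theorem \ref{thm:simple}, a meridian of $\cB$ acts as a transposition. By Lemma \ref{lem:trans} these transpositions generate a transitive group, which must be $\Sym_{d(\Delta)}$.

For general $\Delta$, the group is contained in the stated product by (\ref{eq:split}). Pull the branch hypersurface of each core back to $H_\Delta^*$. By Lemma \ref{lem:span}(c) its conormals span the subspace of $H_\Delta$ belonging to that core. So these hypersurfaces are distinct, and none is a hyperplane. A meridian of one of them acts as a transposition for that core and trivially for the others. This proves Theorem \ref{thm:main}.

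In Corollary \ref{cor}(a), Lemma \ref{lem:span}(b) shows that $\tot{gp}$ has nonzero derivative along the kernel of a general fold. So it is not a rational function of $x$. It generates the field of a solution because $\Sym_d$ is primitive.

For (b), an algebraic function of $x_E$ ramifies only along hypersurfaces whose conormals lie in $F_E$. By Lemma \ref{lem:span}(c), the pullback of $\cB$ is not of this kind when $E\ne V$. So its meridians fix any given finite subset of $K_{\rm loc}$, and they generate $\Sym_d$. The last assertion follows from the simplicity of the alternating group.
\end{proof}

\subsection{Branch hypersurfaces in a slice}

We prove Theorem \ref{thm:simple} by induction on $|\cI|$. By the argument just given, we may use Theorem \ref{thm:main} for every model with fewer cells.

Choose $v$ for which $Z_v$, the intersection of the facets of $\Delta$ containing $v$, is minimal. Every facet then contains $Z_v$ or is disjoint from it. Merging $Z_v$ into one variable does not change the model, so we assume $Z_v=\{v\}$. From now on put
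\[
\Gamma=\lk_\Delta v,\qquad \Delta'=\Delta\setminus v,\qquad N=N(\Gamma).
\]
Then $(\Gamma,\Delta')$ is a nontrivial core pair, and $N$ is the set of neighbors of $v$.

We use (\ref{eq:slice}) for the pair $(\Delta,\Delta)$ and the slice $(v,I_v)$. Thus $H^+=H_\Gamma$, $\nu=\mu_\Gamma$, and
\[
T_\Delta=\{(y,u): y\in T^-,\ u\in O(y)\},\qquad O(y)=T_\Gamma y_1 .
\]
Let $d^+$ be the degree of $\nu$ on a generic orbit, and write $\cB(y)=\cB_{O(y)}$. This hypersurface depends only on the $T_\Gamma$-orbit of the $N$-marginal of $y_1$. For $s\in T_\Gamma$, let $s\cdot y$ be the table obtained from $y$ by replacing $y_1$ with $sy_1$.

Each core of the reduced model gives an irreducible hypersurface $R^-\subset T^-$, on which the solution for that core is ramified. At a generic point of $R^-$ the separator marginals in (\ref{eq:split}) are generic, by Lemma \ref{lem:span}(c). So the other marginal equations are nondegenerate there, and $\mu^-$ has a fold.

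\begin{lemma}\label{lem:couple}
Let $y$ be a generic point of $R^-$ and let $\phi$ span the kernel of $M^-_y$. Then $O(y)$ is a generic orbit, and $\tot{\phi_1\lambda u}\ne0$ for general $u\in R_{O(y)}$ with null vector $\lambda$.
\end{lemma}

\begin{proof}
The first assertion holds if $R^-$ is not invariant under $T_\Gamma$. Suppose that it holds and that the second fails. By Lemma \ref{lem:span}(a),
\begin{equation}\label{eq:c1}
\big((\phi_1-\lambda')y_1\big)_N=0\quad\text{for some }\lambda'\in H_\Gamma .
\end{equation}
Since $e_{(v,1)}H_\Gamma\subset H^-$ and $M^-_y\phi=0$, we have $\nu(\phi_1y_1)=0$. So if $G^+(y_1)\ne0$, then $\lambda'=0$ and
\begin{equation}\label{eq:c2}
(\phi_1y_1)_N=0 .
\end{equation}

\emph{The case $I_v\ge3$.} The reduced model is itself a core, and $R^-=\{G^-=0\}$ is not invariant by Lemma \ref{lem:R}(b). The polynomial $G^-$ is visible at $(v,2)$, whereas the irreducible polynomial $G^+(y_1)$ is not. So $G^+(y_1)\ne0$ and (\ref{eq:c2}) holds. Lemma \ref{lem:span}(b) gives $e_{(v,1)}F_N\subset H^-$. Then $\Gamma$ is a simplex, a contradiction.

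\emph{The case $I_v=2$.} Now $y=y_1$ and the reduced model is $\Delta'$. Let the core be the stratum $i_Z$ of the component $C$, and write $y=y_C\kappa$ with $\kappa=\kappa_1\cdots\kappa_r$ as in (\ref{eq:split}). Each $K_k$ contains a vertex $n_k\in N$, since otherwise the face $S_k$ would separate $\Delta$. The set
\[
U=(N\cap C)\cup S_1\cup\dots\cup S_r
\]
is not a face, since otherwise it would separate $v$ from the nonempty set $C\setminus U$. Hence $U\setminus Z$ is not a face either.

Let the interactions inside $K_k$ force all its variables to take a common level, and let the main effects exclude levels other than $1$ and $2$. We obtain as a limit of the laws $\kappa_k$ the law under which the odds of the common level $2$ are
\begin{equation}\label{eq:odds}
\alpha_k=\prod_{j\in S_k}\alpha_{kj}(i_j),
\end{equation}
where the $\alpha_{kj}$ are arbitrary positive functions.

Suppose that $R^-$ is invariant under $T_\Gamma$, and take $j\in U\setminus Z$. If $j\in N$, the ramification hypersurface of the core is invariant under the main effect of $j$. If $j\in S_k$, use (\ref{eq:odds}) with $\alpha_k=\alpha(i_j)$. The main effect $t$ of $n_k$ then multiplies $y_C$ by $(t_1+t_2\alpha(i_j))/(1+\alpha(i_j))$, and we reach the same conclusion. This contradicts Lemma \ref{lem:R}(b) and proves the first assertion.

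Next suppose that $G^+(y)=0$ on $R^-$. Then $G^+$ divides the determinant of the core evaluated at $y_C(i_Z,\cdot)$. This polynomial is not visible outside $C$, while $G^+$ is visible at every $n_k$. So $r=0$. Since $G^+$ is preserved by all permutations of levels, $Z=\emptyset$. Hence $G^+$ and $G^-$ agree up to a unit, and comparing the vertices at which they are visible gives $N=C$. Now (\ref{eq:c1}) says that $\phi\in H_\Gamma$. By Lemma \ref{lem:span}(c), $\Gamma=\Delta'$. So $v$ is an apex, a contradiction.

Therefore (\ref{eq:c2}) holds. By (\ref{eq:split}) we have $\phi y=\phi^Cy_C\kappa$, where $\phi^C$ is the null vector of the core, extended by zero to the other strata. Fix $\kappa$ and vary $y_C$. Lemma \ref{lem:span}(b) shows that, for every $g\in F_N$, the conditional expectation $E_\kappa[g\mid i_C]$ restricted to the stratum belongs to $H_{\Delta(C\setminus Z)}$. Take $g=g_0(i_{N\cap C})\prod_ke_{(n_k,2)}$ and the laws (\ref{eq:odds}), and scale the $\alpha_k$ to zero. We find that $g_0\prod_k\alpha_k$ has the same property. These functions span $F_U$. So $U\setminus Z$ is a face, a contradiction.
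\end{proof}

\begin{lemma}\label{lem:sep}
For general $\omega\in(H^-)^*$, distinct solutions of $\mu^-(y)=\omega$ have distinct hypersurfaces $\cB(y)$.
\end{lemma}

\begin{proof}
Equality of the hypersurfaces is an equivalence relation invariant under monodromy. By induction and Lemma \ref{lem:three}, the monodromy group is a product of symmetric groups of degrees at least three. Suppose that equivalent solutions $y$ and $y'$ differ in some core. Apply a transposition for this core that fixes $y$ and moves $y'$. We obtain two equivalent solutions that differ only in this core. All such pairs are conjugate, so they are all equivalent.

In particular, the two solutions that merge at a generic point $y$ of the corresponding $R^-$ are equivalent. Since $O(y)$ is generic, $\cB(\cdot)$ varies holomorphically near $y$. Its derivative along the kernel $\phi$ of the fold is then zero. By (\ref{eq:speed}) this contradicts Lemma \ref{lem:couple}.
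\end{proof}

\subsection{Limits of ramified solutions}

Suppose that Theorem \ref{thm:simple} fails for $\Delta$. Then every generic point $(y,\epsilon u)$ of $R$ has a \emph{twin}, that is, another point $(\tilde y,\epsilon\tilde u)$ of $R$ with the same image. The two points have the same null vector $(\phi,\lambda)\in H^-\oplus H_\Gamma$, namely the conormal of $\cB$.

Pairing the null vector with $e_{(v,1)}\lambda'$ at the twin gives
\begin{equation}\label{eq:t1}
\tot{\lambda'\phi_1\tilde y_1}=0\qquad(\lambda'\in H_\Gamma).
\end{equation}
Pairing it with $1-e_{(v,I_v)}$ at both points gives $\tot{\phi y}=\tot{\phi\tilde y}=0$. By (\ref{eq:slice}) it follows that
\begin{equation}\label{eq:t2}
\tot{\phi_1(u-\tilde u)}=0 .
\end{equation}

The next lemma is the main step. A priori the slice of a twin need not be small, even when its marginals $\epsilon\nu(\tilde u)$ are.

\begin{lemma}\label{lem:twin}
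Let $(y,u)$ be a generic point of the hypersurface $\{G^+(u)=0\}$ in $T_\Delta$. Let $(y^k,\epsilon_ku^k)$ be generic points of $R$ with $(y^k,u^k,\epsilon_k)\to(y,u,0)$, and let $(\tilde y^k,\epsilon_k\tilde u^k)$ be twins of them. Then, along a subsequence, $\tilde y^k\to y$ and $\tilde u^k\to\tilde u$ for some $\tilde u\in O(y)$ different from $u$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limit of $\tilde y^k$.} The point $\omega=\mu^-(y)$ is generic. Let $\pi:Y\to H_\Delta^*$ be as in Lemma \ref{lem:finite}. A rational hyperplane $\psi^\perp$ contains $(\omega,0)$ only if $\psi$ vanishes outside the slice. So the coordinates outside the slice are regular and nonzero near $\pi^{-1}(\omega,0)$. Along a subsequence the twins converge to a point $\upsilon\in Y$. Then $\tilde y^k\to\tilde y\in T^-$ and
\[
\epsilon_kA(\tilde u^k)\to\xi:=\omega-\mu^-(\tilde y).
\]

Let $W\subset T^-\times(H^-)^*$ be the set of all limits of $(y',A(u'))$ with $(y',u')\in T_\Delta$ and $\nu(u')\to0$. It is a variety defined over $\Q$, and it contains $(\tilde y,\xi)$. It is invariant under $(y',\xi')\mapsto(s\cdot y',\xi')$ for $s\in T_\Gamma$. By the preceding paragraph, the map $(y',\xi')\mapsto\mu^-(y')+\xi'$ on $W$ has a finite fiber over $\omega$. So $\tilde y$ is algebraic over $\Q(y)$, and this map is a local isomorphism at $(\tilde y,\xi)$. Thus both $y$ and $(\tilde y,\xi)$ are locally holomorphic algebraic functions of $\omega$.

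\emph{Step 2: an invariance.} By (\ref{eq:jac}) we can normalize the null vectors so that $\lambda^k\to\lambda$, the null vector of $M_u^+$, and
\begin{equation}\label{eq:phibar}
\phi^k/\epsilon_k\to-(M_y^-)^{-1}A(\lambda u).
\end{equation}
For $\lambda'\in H_\Gamma$ put $\delta=(M_y^-)^{-1}A(\lambda'\tilde y_1)$. The limit of (\ref{eq:t1}) is $\tot{\delta_1\lambda u}=0$. By Lemma \ref{lem:R}(c), $u$ is a generic point of $R_{O(y)}$ over $\overline{\Q(y)}$. So this relation holds along all of $R_{O(y)}$. Lemma \ref{lem:span}(a) gives
\begin{equation}\label{eq:inv}
(\delta_1y_1)_N\in H_\Gamma\cdot(y_1)_N .
\end{equation}
Since $\omega$ is generic, (\ref{eq:inv}) holds throughout a neighborhood of $\omega$.

Put $\omega(s)=\mu^-(s\cdot\tilde y)+\xi$ for $s\in T_\Gamma$. For $s$ near $1$, let $y(s)$ be the solution of $\mu^-(y(s))=\omega(s)$ near $y$. The derivative of $\log y(s)$ in the direction $\lambda'$ is exactly the vector $\delta$ belonging to $\omega(s)$. So (\ref{eq:inv}) shows that the $N$-marginal of $y(s)_1$ is $X(s)\,(y_1)_N$ for some $X(s)\in T_\Gamma$.

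Consequently $\cB(y(s))=\cB(y)$, and this persists under analytic continuation in $s$. Lemma \ref{lem:sep} applies at $\omega(1)=\omega$, hence at $\omega(s)$ for general $s$. It shows that $y(s)$ is single-valued. Therefore $X$ is a rational map. Every second component of a point of $W$ vanishes on $e_{(v,1)}H_\Gamma$. Evaluating $\omega(s)$ on this subspace, we get
\begin{equation}\label{eq:factor}
\nu(s\tilde y_1)=\nu\big(X(s)\,y_1\big).
\end{equation}

\emph{Step 3: $\xi=0$.} The point $\nu(\tilde y_1)=\nu(y_1)$ lies on no rational hyperplane. So the support of $(\tilde y_1)_N$ contains a basis for $H_\Gamma$ among the $N$-cells. A general one-parameter subgroup of $T_\Gamma$ gives distinct weights to these cells, so the basis of least weight in the support is unique. By (\ref{eq:cb}), applied to the $N$-marginal, the Jacobian of $s\mapsto\nu(s\tilde y_1)$ is not identically zero. By (\ref{eq:factor}) this dominant map factors through a map of degree $d^+$. Hence, for general $\nu^*$, the equation $\nu(s\tilde y_1)=\nu^*$ has at least $d^+$ nondegenerate solutions.

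The finite map $\pi$ is open. So $\upsilon$ is also a limit of generic points $(y',\epsilon u')$ of $T_\Delta$ with $\epsilon\to0$ and $\nu(u')\to\nu^*$. Here $y'\to\tilde y$. The nondegenerate solutions just found persist in $O(y')$. They exhaust the fiber of $\nu$ through $u'$, because a generic fiber has exactly $d^+$ points. Hence $u'$ stays bounded, and $\xi=\lim\epsilon A(u')=0$.

\emph{Step 4: conclusion.} Now $\mu^-(\tilde y)=\omega$, so $O(\tilde y)$ is generic. Also $\nu(\tilde u^k)=\nu(u^k)$ tends to $\nu(u)$, which lies on no rational hyperplane. By Lemma \ref{lem:finite}(b), a subsequence of $\tilde u^k$ converges to some $\tilde u\in O(\tilde y)$. By (\ref{eq:jac}) we have $G^+(\tilde u)=0$. Thus $\cB(\tilde y)$ contains $\nu(u)$, which is a generic point of $\cB(y)$ over $\overline{\Q(y)}$. So $\cB(\tilde y)=\cB(y)$, and Lemma \ref{lem:sep} gives $\tilde y=y$.

Finally, $(y,u,\epsilon)\mapsto(\Phi_\epsilon(y,u),\epsilon)$ has a fold at $(y,u,0)$, so it is locally injective on its critical set. Hence $\tilde u\ne u$.
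\end{proof}

\subsection{Proof of Theorem \ref{thm:simple}}

We derive a contradiction from the existence of twins. There are two cases.

\medskip
\noindent\emph{Case 1: the reduced model has no core.}
Then $I_v=2$ and $\Delta'$ is decomposable. Take $y$, $u$, $\lambda$ and $\tilde u$ as in Lemma \ref{lem:twin}. A sequence as in that lemma exists by the implicit function theorem applied to $\tilde G$. Put $\zeta=\lambda u$ and $\eta=u-\tilde u$. By (\ref{eq:t2}) and (\ref{eq:phibar}),
\[
A(\zeta)^\top(M_y^-)^{-1}A(\eta)=0 .
\]
We have $y=\prod_Dy_D/\prod_Sy_S$, where $D$ runs over the facets and $S$ over the separators of $\Delta'$. Differentiating this formula, we can rewrite the last relation as
\begin{equation}\label{eq:dec}
\sum_D\sum_{i_D}\frac{\zeta(i_D)\eta(i_D)}{y(i_D)}
=\sum_S\sum_{i_S}\frac{\zeta(i_S)\eta(i_S)}{y(i_S)} .
\end{equation}
Here $\tilde u$ is algebraic over $\Q(u)$, and $y=su$ with $s\in T_\Gamma$ generic over $\overline{\Q(u)}$. So (\ref{eq:dec}) is an identity in $s$.

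We claim that the marginals $y(i_E)$, for $E\in\Delta'$ and $i_E\in\cI_E$, are pairwise nonproportional as functions of $s$. The orbit of $u$ is generic, so otherwise some ratio $y(i_E)/y(i'_{E'})$ is invariant under $T_\Gamma$ on all of $T_{\Delta'}$. By Lemma \ref{lem:basic}(a), $y(i_E)$ has one irreducible factor for each component of $\Delta'\setminus E$. Each component meets $N$, because $\Delta\setminus E$ is connected. So no factor is semi-invariant under $T_\Gamma$, and the ratio must be a unit.

The marginal $y(i_E)$ is semi-invariant under the main effect of $j$ exactly when $j\in E$. Hence $E=E'$. Suppose that $i_j\ne i_j'$. The vertex $j$ has a neighbor in $\Delta$ outside $E$. If this neighbor is $v$, then $j\in N$ and the ratio is not invariant. Otherwise $y(i_E)$ depends on $(j,i_j)$ while $y(i'_E)$ does not, so the ratio is not a unit. This proves the claim.

Write $s=\prod\theta_D$ with one block of parameters for each facet of $\Gamma$. Every marginal is linear in each block. The reciprocals of pairwise nonproportional multilinear forms are linearly independent. Indeed, group the terms of a relation by the irreducible factor that involves the first block. Comparing poles shows that each group sums to zero. Cancel this factor and use induction on the number of blocks.

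Hence (\ref{eq:dec}) gives $\zeta(i_D)\eta(i_D)=0$ for every facet $D$ of $\Delta'$ and every $i_D$. If $\zeta(i_D)=0$, then Lemma \ref{lem:span}(b) puts the indicator of $i_D$ in $H_\Gamma$, and then $\eta(i_D)=0$ because $\nu(u)=\nu(\tilde u)$. So $u$ and $\tilde u$ have the same marginals on all facets. These marginals are nonzero by Lemma \ref{lem:R}(a). Since $\Delta'$ is decomposable, $u=\tilde u$, a contradiction.

\medskip
\noindent\emph{Case 2: the reduced model has a core.}
Let $y^0$ be generic in its hypersurface $R^-$ and let $u^0$ be general in $R_{O(y^0)}$, with null vectors $\phi$ and $\lambda$. By Lemma \ref{lem:couple}, $\phi^\top L_{u^0}\lambda\ne0$. So the matrix in (\ref{eq:jac}) has corank one at $(y^0,u^0,0)$, with left kernel $(\phi,0)$ and right kernel $(0,\lambda)$. It follows that $\partial\tilde G/\partial\epsilon\ne0$ there. Near this point $\{\tilde G=0\}$ is therefore a connected manifold $\cN$. Its part with $\epsilon=0$ contains open pieces of both $\{G^+(u)=0\}$ and $\{y\in R^-\}$.

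We transport Lemma \ref{lem:twin} from the first piece to the second. The point $\omega^0=\mu^-(y^0)$ lies on no rational hyperplane. As in Step 1, $y$ is a continuous map to $T^-$ near $\pi^{-1}(\omega^0,0)$. Over a small neighborhood of $(\omega^0,0)$, the space $Y$ thus splits into two open and closed parts. On the near part $y$ is close to $y^0$, and on the far part it is bounded away from $y^0$. Shrink $\cN$ accordingly.

Intersect the closure of $R$ in $Y$ with the far part. Its image under the finite map $\pi$ is analytic, and so is the preimage of this image in $\cN$. By Lemma \ref{lem:twin} this preimage is not all of $\cN$. Hence it is nowhere dense.

Now take $(y,u,0)\in\cN$ with $(y,u)$ generic in $\{y\in R^-\}$. Approach it by generic points of $R$ all of whose twins lie in the near part. By Lemma \ref{lem:finite}(b), a subsequence of the twins converges to some $(\tilde y,\tilde u)$ with $\Phi_0(\tilde y,\tilde u)=\Phi_0(y,u)$. Since $y$ is a critical point of the fold $\mu^-$ near $y^0$, we have $\tilde y=y$. The map $(\Phi_\epsilon,\epsilon)$ has a fold at $(y,u,0)$, so $\tilde u\ne u$. The limit of (\ref{eq:t2}) is
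\begin{equation}\label{eq:last}
\tot{\phi_1(u-\tilde u)}=0,
\end{equation}
where $\phi$ now spans the kernel of $M_y^-$.

By Lemma \ref{lem:couple}, the map from $R^-$ to $Q=T_{\Delta'}/T_\Gamma$ has a local holomorphic section through $y$. Along it, $\phi_1$ modulo $H_\Gamma$ defines a vector field $\vartheta$ on an open subset of $Q$. Regard $u$ and $\tilde u$ as local functions of $(O,\nu)\in Q\times H_\Gamma^*$. By genericity (\ref{eq:last}) is an identity. Differentiating it in $\nu$ gives $\Pi_u\phi_1=\Pi_{\tilde u}\phi_1$. At fixed $\nu$ we have $\vartheta\log u=\phi_1-\Pi_u\phi_1$, and likewise for $\tilde u$. Hence the ratio
\[
z=\tilde u/u\in T_\Gamma
\]
is constant along $\vartheta$, and so are all its analytic continuations in $\nu$.

By (\ref{eq:speed}) and Lemma \ref{lem:couple}, $\vartheta$ is transversal to $\{(O,\nu):\nu\in\cB_O\}$ at a general point. A small circle around this hypersurface can therefore be drawn in a complex flow line of $\vartheta$. So every meridian of $\cB_O$ leaves every branch of $z$ unchanged.

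By Lemma \ref{lem:trans}, multiplication by $z$ then permutes the whole fiber of $\nu$ through $u$. Hence $z^{d^+}=1$, and $z$ is constant. It follows that $\tot{(z-1)u}=0$ for all $u\in O$. The $N$-marginal of $u$ has no zero entry, so $z=1$. This contradicts $\tilde u\ne u$ and completes the proof. \qed

\section{Examples}
\label{sec:ex}

\begin{example}\rm
The model of no three-factor interaction for $I\times J\times K$ tables is a core, so its group is $\Sym_d$ for all $I,J,K\ge2$. For $2\times2\times2$ tables the equations reduce to the cubic of \citet{bartlett}. In general the link of the first variable is the independence model with a generic offset, whose ML degree is $d^+=\binom{J+K-2}{J-1}$ (\citet{hs}). Deleting $I-1$ slices in (\ref{eq:slice}) gives
\[
d\ \ge\ \binom{J+K-2}{J-1}^{I-1}.
\]
For a $5\times5\times5$ table, each fitted cell therefore has degree at least $70^4$, and the group of its equation is the full symmetric group.
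\end{example}

\begin{example}\rm
The binary four-cycle with edges $12,23,34,14$ is a core with ML degree $13$ (\citet{gms}, \citet{amendola}). So its group is $\Sym_{13}$. The set $\{1,3\}$ separates $2$ from $4$, and $H_\Delta$ is conformal to $\{F_{\{1,2,3\}},F_{\{1,3,4\}}\}$ in the sense of \citet{hst}. Of their two conditions for localization, only the saturation of $\{1,3\}$ fails. By Corollary \ref{cor}, no algebraic function of either three-way marginal table lowers the degree of the problem.
\end{example}

\begin{example}\rm
Add to this four-cycle a variable with $I$ levels adjacent to all four vertices. In the graphical model of the resulting wheel the new variable is an apex, and the group is $(\Sym_{13})^I$. The model with only the two-factor interactions of the same graph is a core, and its group is a single symmetric group.
\end{example}

\section{Concluding remarks}
\label{sec:rem}

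We determined the Galois group of the likelihood equations of every hierarchical model in terms of the ML degrees of its cores. The proof does not use the values of these degrees and gives no formula for them.

Our results concern exact estimation. Each step of iterative proportional fitting can still be carried out on the cliques of a chordal extension (\citet{bm}). Corollary \ref{cor} shows that, within a core, the limit of this procedure cannot be assembled rationally from algebraic estimators on smaller marginal tables.

We treated only hierarchical models. The proofs of Theorem \ref{thm:irr} and Lemma \ref{lem:couple} use the symmetry under permutations of levels, which is absent in split models and in general hierarchical subspace models. The groups of these models remain to be determined.

\end{document}
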